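# Optimal Algorithms for $p$-Mean Welfare in Concave Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash and $p$-mean regret judge a bandit algorithm by a power mean of its per-round expected rewards, and so penalize algorithms that sacrifice their early users. Existing guarantees cover finitely many arms and linear rewards. We treat arbitrary concave rewards on an arbitrary convex body in $\mathbb R^d$, with no smoothness or Lipschitz assumption. For every $p\le-1$, we prove that the minimax $p$-mean regret is
$$\widetilde\Theta\big(\min\{1,\ d^{1+|p|/2}/\sqrt T\}\big).$$
For every $p\le0$, we determine the price of fairness. Up to logarithmic factors, the minimax $p$-mean regret is the minimax average regret plus $\min\{1,d\kappa^{|p|/2}/\sqrt T\}$, where $\kappa\le d+1$ bounds the Minkowski asymmetry of the action set. One meta-algorithm, FairConBandit, attains these rates for all $p$ at once. Its main component earns a constant fraction of the optimal reward $\mu^*$ within $\widetilde O(d^2/(\mu^*)^2)$ rounds on every convex body. The lower bound shows that, with complementary goods, almost no progress is possible earlier.

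## 1 Introduction

Average regret allows a learner to offset poor early rounds with good later ones. This is hard to justify when each round serves a different person. Barman et al. (2023) therefore proposed *Nash regret*, which uses the geometric mean of the per-round expected rewards. The *$p$-mean regret* of Krishna et al. (2025) uses a general power mean. It equals average regret at $p=1$ and Nash regret at $p=0$, and it gives more weight to the worst rounds as $p$ decreases.

For $k$ arms and $p<0$, the optimal rate is $\widetilde\Theta(\sqrt{k^{\max\{1,|p|\}}/T})$ (Sarkar, Dutta and Ray Chowdhury, 2026). For linear rewards, Sarkar, Pandey and Ray Chowdhury (2026) obtained Nash regret $\widetilde O(d/\sqrt T)$ and $p$-mean regret $\widetilde O(d^{1+|p|/2}/\sqrt T)$ for $p<0$. They gave no matching lower bound for $p<0$, and conjectured that their two-phase framework extends to non-linear rewards.

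Concave rewards are the standard non-linear model in welfare economics. They describe diminishing returns, doses that can be too high, and goods that are useful only in combination. They are also much harder to learn. The class is infinite-dimensional, and the online Newton method of Fokkema et al. (2024) guarantees average regret $\widetilde O(d^{3/2}/\sqrt T)$. Protecting users with a safe arm until that guarantee becomes useful gives $p$-mean regret of order $d^{(3+|p|)/2}/\sqrt T$. We show that this is suboptimal and find the right rate. Our contributions are as follows.

(i) For every $p\le-1$, the minimax $p$-mean regret of concave bandits is $\widetilde\Theta(\min\{1,d^{1+|p|/2}/\sqrt T\})$. The rate previously proved for linear rewards is thus attainable for all concave rewards, and for that class it is optimal.

(ii) For every $p\le0$, we determine the cost of fairness beyond average regret, jointly in the dimension and in the asymmetry of the action set. In particular, Nash regret and average regret have the same minimax rate up to logarithmic factors.

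(iii) We give an exploration procedure that earns any fixed fraction of $\mu^*$ below one within $\widetilde O(d^2/(\mu^*)^2)$ rounds, on every convex body. It combines Gaussian perturbations with the mean-width estimates of Milman (2015) and Bizeul and Klartag (2025).

(iv) We prove a lower bound for every convex body, using minima of logarithmically many affine functions.

For $p>-1$ and long horizons, our characterization contains the minimax average regret, whose exact dependence on $d$ we do not determine. Appendix A discusses related work and the origins of our tools.

## 2 Problem Statement

The learner knows a convex body $\mathcal X\subset\mathbb R^d$, that is, a compact convex set with non-empty interior, and a horizon $T\ge2$. In round $t$ it pulls an arm $x_t\in\mathcal X$ and observes a random reward.

**Assumption 2.1.** Each arm $x$ has a reward distribution with mean $f(x)$, and each pull gives a fresh draw $r$ from it. The unknown function $f:\mathcal X\to[0,1]$ is continuous and concave. The noise is $1$-sub-Gaussian: $\mathbb E\,e^{\zeta(r-f(x))}\le e^{\zeta^2/2}$ for all $\zeta\in\mathbb R$.

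Let $x^*$ maximize $f$, and write $\mu^*=f(x^*)$ and $m_t=\mathbb E f(x_t)$. For $p\le1$, the $p$-mean regret is
$$\mathrm R^p_T=\mu^*-\Big(\frac1T\sum_{t=1}^T m_t^p\Big)^{1/p}.$$
At $p=0$ the power mean is the geometric mean. For $p\le0$ it is zero if some $m_t$ is zero. By the power mean inequality, $\mathrm R_T^p$ is non-increasing in $p$.

The *asymmetry* of $\mathcal X$ is
$$\kappa(\mathcal X)=1+\min\{s>0:\ c-\mathcal X\subseteq s(\mathcal X-c)\text{ for some }c\in\mathcal X\}.$$
A minimizing $c$ is a *Minkowski center*. It is classical that $2\le\kappa(\mathcal X)\le d+1$, with the value $2$ for symmetric bodies and $d+1$ for simplices (Grünbaum, 1963).

Let $\mathfrak R^p_T(\mathcal X)$ be the infimum over algorithms of the worst-case $p$-mean regret under Assumption 2.1. Let $\mathfrak R^p_T(d,\kappa)$ be its supremum over bodies in $\mathbb R^d$ of asymmetry at most $\kappa$. The unrestricted minimax regret is $\mathfrak R^p_T(d)=\mathfrak R^p_T(d,d+1)$.

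**Notations.** Throughout, $q=\max\{0,-p\}$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(dT)$, with constants and exponents depending only on $p$. The letter $C$ denotes universal constants. The vectors $Z,Z',Z_i$ are independent standard Gaussians in $\mathbb R^d$. When $0$ is interior to $\mathcal X$, its gauge and support function are
$$\|z\|_{\mathcal X}=\inf\{s>0:z\in s\mathcal X\},\qquad h(z)=\max_{x\in\mathcal X}\langle x,z\rangle .$$

## 3 Our Algorithm: FairConBandit

FairConBandit has two phases. The first protects early users and quickly raises their reward to a constant fraction of $\mu^*$. The second runs any algorithm designed for average regret.

The problem is invariant under invertible affine maps. We therefore take $\mathcal X$ to be *isotropic*, meaning that its uniform distribution has mean zero and identity covariance. Define
$$w=\mathbb E\,h(Z),\qquad L=1+\mathbb E\|Z\|_{\mathcal X}+\sqrt{2\log T},\qquad W=40L(w+d).$$
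By Fact B.1, $W=\widetilde O(d)$ for every body.

> **Algorithm 1: FairConBandit (meta-algorithm)**
>
> **Input:** body $\mathcal X$, horizon $T$, base algorithm $\mathsf A$, and a bound $R$ on the expected cumulative regret of $\mathsf A$ over $T$ rounds.
>
> 1. Set $B=100(R+W\sqrt T)$. Find a Minkowski center $c$ and start Explore$(1/2)$.
> 2. *Phase I.* In block $n=1,2,\dots$, pull three arms in uniformly random order:
>    - the center $c$;
>    - the next arm $a_n$ of Explore, whose reward $r_n$ is passed to Explore;
>    - a uniformly random one of $a_1,\dots,a_{n-1}$ (or $c$, if $n=1$).
> 3. Let $N$ be the first $n$ with $r_1+\dots+r_n\ge B$. Draw $U$ uniformly from $\{1,\dots,N\}$, and end Phase I after block $N+U$.
> 4. *Phase II.* Run a fresh copy of $\mathsf A$, tuned for horizon $T$.
>
> The algorithm halts after $T$ pulls in total.

### 3.1 Phase I (Exploration and Warm-up)

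The center always has reward at least $\mu^*/\kappa(\mathcal X)$. The subroutine Explore improves on this, and replaying its past arms turns its average guarantee into a guarantee for each round. It uses the cutoff
$$\chi(z)=\min\{1,(L-\|z\|_{\mathcal X})_+\}.$$

> **Algorithm 2: Explore$(\lambda)$, for $\lambda\in(0,1)$**
>
> Set $G_0=0$. For $i=1,2,\dots$:
>
> 1. Compute $y_i=\mathbb E_{Z'}\big[\arg\max_{y\in\mathcal X}\langle y,\ G_{i-1}+\sqrt i\,Z'\rangle\big]$.
> 2. Draw $Z_i$. Set $a_i=(1-\lambda)y_i+\lambda Z_i/L$ if $\|Z_i\|_{\mathcal X}\le L$, and $a_i=y_i$ otherwise.
> 3. Pull $a_i$ and observe $r_i$.
> 4. Set $g_i=r_i\,\chi(Z_i)\,Z_i$ and $G_i=G_{i-1}+g_i$.

The maximizer in Step 1 is almost surely unique, and convexity gives $a_i\in\mathcal X$.

### 3.2 Phase II (Explore-exploit using Any Bandit Algorithm)

The base algorithm may earn nothing in some of its rounds, and one round with $m_t=0$ makes the welfare zero. The random delay $U$ prevents this. It spreads the starting time of $\mathsf A$ over a window much longer than $R/\mu^*$, so no fixed user is likely to meet a bad round of $\mathsf A$.

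## 4 Theoretical Results

**Theorem 4.1** ($p$-mean regret of FairConBandit). *Let $\mathcal X$ be any convex body and $\kappa=\kappa(\mathcal X)$. Consider an instance satisfying Assumption 2.1 on which $\mathsf A$ has expected cumulative regret at most $R$. Then, for all $p\le1$ simultaneously,*
$$\mathrm R^p_T\le C^{q+1}\left(\frac RT+W\sqrt{\frac{\kappa^q\log(4\kappa)}T}\right)=\widetilde O\left(\frac RT+\frac{d\,\kappa^{q/2}}{\sqrt T}\right).$$

The factor $\kappa^{q/2}$ multiplies $d/\sqrt T$, and not the regret of the base algorithm. This is what makes the bound tight.

**Theorem 4.2** (Lower bound). *Let $K$ be any convex body, $\kappa=\kappa(K)$, and $b\ge1$ an integer. Let $\mathcal X$ be $K^b$, or the product of $K^b$ with another convex body. For every $p\le1$, every $T$ and every algorithm, some instance with standard Gaussian noise has*
$$\mathrm R^p_T\ge C^{-(q+1)}\min\left\{1,\ \frac b{\sqrt T}\Big(\frac{\kappa}{\log\kappa}\Big)^{1+q/2}\right\}.$$

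Together these give our main result.

**Theorem 4.3** (Minimax $p$-mean regret). *For all $p\le1$, $d\ge1$, $T\ge2$ and $2\le\kappa\le d+1$,*
$$\mathfrak R^p_T(d,\kappa)=\widetilde\Theta\left(\mathfrak R^1_T(d,\kappa)+\min\Big\{1,\frac{d\,\kappa^{q/2}}{\sqrt T}\Big\}\right).\tag{1}$$
*For every $p\le-1$ and every $T\ge2$,*
$$\mathfrak R^p_T(d)=\widetilde\Theta\left(\min\Big\{1,\frac{d^{1+|p|/2}}{\sqrt T}\Big\}\right).\tag{2}$$
*Equation (2) also holds for $-1<p\le0$ when $T\le d^{2+2|p|}$.*

**When fairness is free.** For Nash welfare, the second term in (1) is the usual $d/\sqrt T$ lower bound on average regret (Theorem 4.2 with $p=1$ on a cube). Nash welfare therefore costs only logarithmic factors. The same holds for every fixed $p$ on the class of symmetric bodies.

For an individual body, Theorem 4.1, Theorem 4.2 with $b=1$, and Fact D.1 give
$$\widetilde\Omega\big(\kappa^{1+q/2}\big)\le\sqrt T\,\mathfrak R_T^p(\mathcal X)\le\widetilde O\big(d^{3/2}+d\kappa^{q/2}\big)\qquad\text{for }T\ge\kappa^{2+q}.$$
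So the asymmetry governs the exponential growth in $|p|$ on every action set.

**Comparison with Sarkar, Dutta and Ray Chowdhury (2026).** Linear rewards on a $d$-dimensional simplex can be handled as a bandit with $d+1$ arms. For $p\le-1$, their rate is then $d^{|p|/2}/\sqrt T$. On the same simplex, the rate for concave rewards is larger by a factor of $d$.

### 4.1 A Reduction Framework

Theorem 4.1 needs the guarantee of $\mathsf A$ only on the instance being played. Any average-regret bound for a subclass of concave rewards therefore gives a welfare bound for that subclass.

For example, a linear instance on a compact set is a concave instance on its convex hull. A point of the hull is played by drawing an arm with that mean, which changes the noise level by a constant factor. Taking $R=\widetilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011) gives $\widetilde O(d\kappa^{q/2}/\sqrt T)$. Up to logarithmic factors, this recovers both rates of Sarkar, Pandey and Ray Chowdhury (2026), without taking $p$ as an input.

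## 5 Proof Techniques

Both bounds come from one threshold. On the hardest instances, the expected reward stays near $\mu^*/\kappa$ for about $d^2/(\mu^*)^2$ rounds. After that time, a constant fraction of $\mu^*$ is attainable on every instance.

**Lemma 5.1** (Informal; fast exploration). *The average expected reward of the first $n$ arms of Explore$(1/2)$ is at least $\mu^*/2-\widetilde O(d/\sqrt n)$.*

The usual analysis of gradient ascent pays the diameter of $\mathcal X$ times the norm of the gradient estimate. For an isotropic simplex this product is of order $d^{3/2}$. Explore instead perturbs its leader with the same Gaussian law that generates its gradient estimates. Adding an estimate then acts like increasing the variance of the perturbation, and the cost is the Gaussian width $w=\widetilde O(d)$. See Lemmas B.3 and B.4.

**Lemma 5.2** (Informal; no early progress). *On $K^b$ there is a prior under which every algorithm has expected reward $\widetilde O(\mu^*/\kappa)$ in each of the first $\widetilde\Omega(b^2\kappa^2/(\mu^*)^2)$ rounds.*

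On a simplex, the hard utility is proportional to the smallest of $O(\log d)$ hidden coordinates. An allocation is good only if it favors all of the hidden goods. Any fixed allocation is therefore very likely to earn little, and a small reward carries little information. See Lemma C.2.

*Proof Sketch (Theorem 4.3).* Each of the $d^2/(\mu^*)^2$ early rounds contributes about $\mu^*\kappa^q/T$ to the regret. The remaining rounds contribute a constant multiple of their average regret. The regret never exceeds $\mu^*$, so the worst case is $\mu^*\approx d\kappa^{q/2}/\sqrt T$.

## 6 Conclusion

We determined the price of $p$-mean fairness in concave bandits for every $p$, and the minimax rate itself for every $p\le-1$. For $p>-1$, Equation (1) shows that the only remaining unknown is the classical average regret. Our hard instances are non-linear, so the exact rate within the linear subclass is a separate question that we do not settle.

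# Appendix

## A Related Works

**Works on welfare regret.** Barman et al. (2023) ended exploration when accumulated reward crosses a threshold. Sawarni et al. (2023) protected early rounds with the center of the John ellipsoid. Sarkar, Pandey and Ray Chowdhury (2025, 2026) followed an adaptive first phase with a standard algorithm. Sarkar, Dutta and Ray Chowdhury (2026) paired exploratory pulls with safe ones, and turned slow learning into a welfare lower bound through Jensen's inequality. We use each of these ideas. Ghosh (2026) studies a stronger, trajectory-wise objective, which requires a positive lower bound on all mean rewards.

**Works on bandit convex optimization.** One-point gradient estimation follows Flaxman et al. (2005). The perturbed leader is the method analyzed by Kalai and Vempala (2005), and our analysis uses the smoothed potential of Abernethy et al. (2014). Those methods concern average regret. To our knowledge, neither the upper nor the lower welfare bounds proved here were known for concave rewards.

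## B Regret Analysis for FairConBandit

### B.1 Phase I Analysis

We use the following results from convex geometry. None assumes symmetry.

**Fact B.1.** *There is a universal constant $C$ such that every isotropic convex body $\mathcal X\subset\mathbb R^d$ satisfies the following.*

*(a) It contains the centered Euclidean unit ball and lies in the centered ball of radius $d+1$ (Kannan et al., 1995).*

*(b) $\mathbb E\,h(Z)\le Cd\log^C(3d)$ (Milman, 2015).*

*(c) $\mathbb E\|Z\|_{\mathcal X}\le C\log^C(3d)$ (Bizeul and Klartag, 2025).*

By (a), the gauge and $\chi$ are $1$-Lipschitz. Gaussian concentration then gives
$$\Pr\{\|Z\|_{\mathcal X}\ge L-1\}\le1/T.\tag{3}$$

**Lemma B.2** (Reward of the center). *A Minkowski center satisfies $f(c)\ge\mu^*/\kappa(\mathcal X)$.*

**Proof.** Let $s=\kappa(\mathcal X)-1$. The point $x'=c-(x^*-c)/s$ lies in $\mathcal X$, and $c=(x^*+sx')/(1+s)$. Concavity and $f(x')\ge0$ give the claim. ∎

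In the next two lemmas, $\mathbb E_i$ denotes expectation given the first $i-1$ steps of Explore. Stopping times refer to the same filtration.

**Lemma B.3** (Perturbed leader). *For every integer $n$ and every stopping time $N\le n$,*
$$\mathbb E\sum_{i\le N}\langle g_i,x^*-y_i\rangle\le39\,w\sqrt n.$$

**Proof.** For $v\ge0$, let $\Phi_v(G)=\mathbb E\,h(G+\sqrt v\,Z')$. This function is convex, and $\Phi_v\ge h$ by Jensen's inequality. The gradient of $h$ is almost everywhere the maximizing point, so $\nabla\Phi_i(G_{i-1})=y_i$. Subadditivity and homogeneity of $h$ give
$$\Phi_{v'}(G)-\Phi_v(G)\le(\sqrt{v'}-\sqrt v)\,w\qquad(v'\ge v).\tag{4}$$

For real $s$, define
$$D_i(s)=\Phi_i(G_{i-1}+sZ_i)-\Phi_i(G_{i-1})-s\langle y_i,Z_i\rangle.$$
This function is convex and non-negative, with $D_i(0)=0$. For a fixed integer $j\ge1$, the vector $\pm jZ_i+\sqrt i\,Z'$ is Gaussian with covariance $(i+j^2)I$. Hence, by (4),
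$$\mathbb E_iD_i(\pm j)=\Phi_{i+j^2}(G_{i-1})-\Phi_i(G_{i-1})\le\frac{j^2w}{2\sqrt i}.$$

The actual coefficient $s_i=r_i\chi(Z_i)$ depends on $Z_i$. Since $|s_i|\le|r_i|$ and $D_i$ is monotone on each side of zero,
$$D_i(s_i)\le\sum_{j\ge1}\mathbf 1\{|r_i|\ge j-1\}\big(D_i(j)+D_i(-j)\big).$$
Given the past and $Z_i$, the $j$-th event has probability at most $\pi_j=\min\{1,2e^{-(j-2)_+^2/2}\}$. As $\sum_jj^2\pi_j<19$, we obtain $\mathbb E_iD_i(s_i)\le19w/\sqrt i$.

Telescoping from $\Phi_0(0)=0$ and using (4) gives
$$\langle G_N,x^*\rangle\le\Phi_N(G_N)\le w\sqrt N+\sum_{i\le N}\big(\langle g_i,y_i\rangle+D_i(s_i)\big).$$
The terms $D_i(s_i)$ are non-negative, so their expected sum is at most $\sum_{i\le n}19w/\sqrt i\le38w\sqrt n$. ∎

**Lemma B.4** (Reward of Explore). *For every $n\le T$ and every stopping time $N\le n$, Explore$(\lambda)$ satisfies*
$$\mathbb E\sum_{i\le N}\big((1-\lambda)\mu^*-f(a_i)\big)\le\frac{W\sqrt n}{\lambda}.$$
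*For $\lambda=1/2$, the right side can be replaced by $W\sqrt n$.*

**Proof.** Extend $f$ by zero outside $\mathcal X$, and define
$$F(y)=\mathbb E\big[\chi(Z)\,f\big((1-\lambda)y+\lambda Z/L\big)\big].$$
Whenever $\chi(Z)>0$, we have $Z/L\in\mathcal X$. Thus $F$ is concave on $\mathcal X$. Concavity and non-negativity of $f$, together with (3), give
$$F(x^*)\ge(1-\lambda)\mu^*-1/T,\qquad F(y_i)\le\mathbb E_if(a_i).$$

Let $\gamma=(1-\lambda)L/\lambda$, and let $\omega$ be $\chi$ times the standard Gaussian density. A change of variables gives
$$F(y)=\int f(\lambda z/L)\,\omega(z-\gamma y)\,dz.$$
Since $f$ is bounded and $\omega$ is Lipschitz with compact support, we may differentiate under the integral:
$$\nabla F(y_i)=\gamma\,\mathbb E_i\big[f(a_i)\big(\chi(Z_i)Z_i-\nabla\chi(Z_i)\big)\big].$$
The first term is $\gamma\mathbb E_ig_i$. The second has norm at most $\gamma/T$ by (3), because $\nabla\chi$ vanishes when $\|z\|_{\mathcal X}<L-1$.

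Concavity of $F$ and $\|x^*-y_i\|_2\le4d$ now yield
$$(1-\lambda)\mu^*-\mathbb E_if(a_i)\le\gamma\,\mathbb E_i\langle g_i,x^*-y_i\rangle+\frac{1+4\gamma d}T.$$
The event $\{i\le N\}$ is determined before step $i$. Summing over $i\le N$ and applying Lemma B.3 bounds the expected total by $\gamma(39w\sqrt n+4d)+1$. Both claims follow, since $\gamma\le L/\lambda$ always and $\gamma=L$ when $\lambda=1/2$. ∎

For the rest of the analysis, imagine Phase I continuing for $T$ blocks without stopping, and let $\widetilde x_t$ be its arm in round $t$. Let $N$ be as in Algorithm 1, capped at $T$, and put $\tau=3(N+U)$. The real algorithm plays $\widetilde x_t$ for $t\le\min\{\tau,T\}$.

**Lemma B.5** (Number of rounds in Phase I). *If $\mu^*\ge B/T$, then*
$$\Pr\{N<B/(2\mu^*)\}\le0.002\qquad\text{and}\qquad\mu^*\,\mathbb EN\le2.1B.$$

**Proof.** Let $S=\max_{n\le T}\big|\sum_{i\le n}(r_i-f(a_i))\big|$. Doob's inequality gives $\mathbb ES^2\le4T$.

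If $S\le B/2$, the threshold $B$ is not reached at any $n<B/(2\mu^*)$. The cap $T\ge B/\mu^*$ is not reached either. The first claim follows from $\Pr\{S>B/2\}\le16T/B^2\le0.002$.

The threshold is not reached before block $N$, so $\sum_{i\le N}f(a_i)\le B+S+1$. Lemma B.4 then gives
$$\tfrac12\mu^*\,\mathbb EN\le B+2\sqrt T+1+W\sqrt T\le1.04B.\qquad∎$$

### B.2 Phase II Analysis

Let $e_s\in[0,\mu^*]$ be the expected regret of $\mathsf A$ in its own $s$-th round, and set $e_s=0$ for $s\le0$. By hypothesis, $\sum_{s\le T}e_s\le R$. Call a round $t$ *early* if its block index $\lceil t/3\rceil$ is at most $n_0=17W^2/(\mu^*)^2$, and *late* otherwise.

**Lemma B.6** (Per-round rewards). *If $\mu^*\ge B/T$, then:*

*(a) $m_t\ge\mu^*/(4\kappa)$ in every early round;*

*(b) $m_t\ge\mu^*/20$ in every late round;*

*(c) $\sum_{t\le T}(\mu^*-m_t)\le13B$.*

**Proof.** Let $n=\lceil t/3\rceil$.

(a) We have $\mu^*n_0\le17W^2T/B\le B/2$. By Lemma B.5, the event $\{N\ge n\}$ has probability at least $0.998$. It is determined before the order in block $n$ is drawn. On this event, round $t$ plays the center with probability at least $1/3$. Now apply Lemma B.2.

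(b) Here $n-1\ge16W^2/(\mu^*)^2$. By Lemma B.4, the replayed arm in block $n$ of the unstopped process has expected reward at least
$$\frac{\mu^*}2-\frac W{\sqrt{n-1}}\ge\frac{\mu^*}4.$$
Thus $\mathbb Ef(\widetilde x_t)\ge\mu^*/12$. Phase II is a fresh run of $\mathsf A$, so
$$m_t=\mathbb E\big[f(\widetilde x_t)\mathbf 1\{t\le\tau\}\big]+\mathbb E\big[(\mu^*-e_{t-\tau})\mathbf 1\{t>\tau\}\big]\ge\mathbb Ef(\widetilde x_t)-\mathbb Ee_{t-\tau}.$$
Given $N$, the time $\tau$ is uniform over $N$ distinct values. Hence $\mathbb E[e_{t-\tau}\mid N]\le\min\{\mu^*,R/N\}$, and Lemma B.5 gives
$$\mathbb Ee_{t-\tau}\le0.002\mu^*+2R\mu^*/B\le0.022\mu^*.$$
Finally, $1/12-0.022>1/20$.

(c) Phase I costs at most $\mu^*\mathbb E\tau\le6\mu^*\mathbb EN\le12.6B$. Phase II costs at most $R\le0.01B$. ∎

### B.3 $p$-Mean Regret (Proof of Theorem 4.1)

By monotonicity in $p$, it suffices to treat $p=-q\le0$. If $\mu^*<B/T$, the claim follows from $\mathrm R_T^p\le\mu^*$. Assume therefore that $\mu^*\ge B/T$.

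Define
$$\psi(u)=\int_u^1v^{-q-1}\,dv,\qquad z=\frac1T\sum_{t=1}^T\psi(m_t/\mu^*).$$
The power mean of the $m_t$ equals $\mu^*(1+qz)^{-1/q}$ if $q>0$, and $\mu^*e^{-z}$ if $q=0$. Both are at least $\mu^*(1-z)$, so $\mathrm R_T^p\le\mu^*z$.

For $u\ge1/20$ we have $\psi(u)\le20^{q+1}(1-u)$. For $u\ge1/(4\kappa)$ we have $\psi(u)\le(4\kappa)^q\log(4\kappa)$. There are at most $3n_0$ early rounds, so Lemma B.6 gives
$$\mathrm R^p_T\le20^{q+1}\,\frac{13B}T+\frac H{\mu^*},\qquad H=\frac{51W^2(4\kappa)^q\log(4\kappa)}T.$$
If $\mu^*\ge\sqrt H$, the last term is at most $\sqrt H$. Otherwise $\mathrm R_T^p\le\mu^*<\sqrt H$. Substituting the values of $B$ and $H$ proves the theorem. ∎

## C Lower Bound Analysis

### C.1 The Hard Instances

Let $\mathcal L$ be the compact set of affine functions $\ell$ with $\ell(K)=[0,1]$.

**Lemma C.1.** *There is a distribution $\nu$ on $\mathcal L$ such that $\mathbb E_{\ell\sim\nu}\,\ell(x)\le1/\kappa$ for all $x\in K$.*

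**Proof.** Fix $x_0\in K$ and let $\alpha=\min_{\ell\in\mathcal L}\ell(x_0)$. We have $\alpha\le1/2$, since $\ell\in\mathcal L$ implies $1-\ell\in\mathcal L$. Suppose $\alpha>0$, and put $s=1/\alpha-1$. For every $x\in K$ and $\ell\in\mathcal L$,
$$\ell\Big(x_0-\frac{x-x_0}s\Big)=\frac{(1+s)\ell(x_0)-\ell(x)}s\ge0.$$
The body $K$ is the intersection of the half-spaces $\{\ell\ge0\}$. Hence $x_0-K\subseteq s(K-x_0)$, and so $1/\alpha\ge\kappa$.

This shows that $\max_{x_0}\min_\ell\ell(x_0)\le1/\kappa$. The minimax theorem gives $\nu$. ∎

Set $k=\lceil4\log_2\kappa\rceil$ and $\rho=2k/\kappa$. Draw $\ell_1,\dots,\ell_k$ independently from $\nu$, and define the concave function
$$u(x)=\min\{1,\ k\ell_1(x),\dots,k\ell_k(x)\}.$$
It takes values in $[0,1]$, and it equals $1$ at the average of maximizers of $\ell_1,\dots,\ell_k$.

The event $u(x)>\rho$ requires $\ell_i(x)>2/\kappa$ for every $i$. Markov's inequality and independence give
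$$\Pr\{u(x)>\rho\}\le2^{-k}\le\kappa^{-4}\qquad\text{for each fixed }x\in K.\tag{5}$$

Let $u_1,\dots,u_b$ be independent copies of $u$, and write $x^j$ for the component of $x\in\mathcal X$ in the $j$-th copy of $K$. For $\Delta\in(0,1]$, let
$$f(x)=\delta\sum_{j=1}^bu_j(x^j),\qquad\delta=\Delta/b.\tag{6}$$
With standard Gaussian noise, this instance satisfies Assumption 2.1 and has $\mu^*=\Delta$.

**Lemma C.2** (No early progress). *For every algorithm and every round $t$ with $(t-1)\delta^2\rho^2\le1$, the average of $m_t$ over the random instance (6) is at most $2\rho\Delta$.*

**Proof.** Fix $j$ and write $z_s=u_j(x_s^j)$. It suffices to prove $\mathbb Ez_t\le2\rho$.

Let $P$ be the joint law of the instance and the interaction. Let $P_0$ be the same law with the $j$-th term of (6) removed from all rewards. Under $P_0$ the arms are independent of $u_j$, so (5) gives $P_0(z_s>\rho)\le\kappa^{-4}$.

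Let $\sigma$ be the first $s<t$ with $\delta^2\sum_{v\le s}z_v^2>2$, and let $\sigma=t$ if there is none. Define
$$\mathcal B=\{\sigma<t\}\cup\{\sigma=t,\ z_t>\rho\}.$$
Rounds with $z_s\le\rho$ contribute at most $1$ to the sum defining $\sigma$. Thus $\sigma<t$ implies $\delta^2\,\#\{s<t:z_s>\rho\}>1$. By Markov's inequality,
$$P_0(\mathcal B)\le\big(\delta^2(t-1)+1\big)\kappa^{-4}\le(\rho^{-2}+1)\kappa^{-4}\le\kappa^{-2}.$$
The last step uses $\rho\ge8/\kappa$ and $\kappa\ge2$.

The event $\mathcal B$ is determined by the instance, the arms up to round $\sigma$, and the rewards before round $\sigma$. On this information, the likelihood ratio of $P$ to $P_0$ is
$$\Lambda=\exp\sum_{s<\sigma}\Big(\delta z_s\xi_s-\tfrac12\delta^2z_s^2\Big),$$
where $\xi_s$ is the noise under $P_0$. We have
$$\Lambda^2=\exp\Big(\sum_{s<\sigma}\big(2\delta z_s\xi_s-2\delta^2z_s^2\big)\Big)\cdot\exp\Big(\delta^2\sum_{s<\sigma}z_s^2\Big).$$
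The first factor has $P_0$-mean one, because $z_s\mathbf 1\{s<\sigma\}$ is determined before $\xi_s$ is drawn. The second is at most $e^2$ by the definition of $\sigma$. Cauchy–Schwarz gives
$$P(\mathcal B)\le e\sqrt{P_0(\mathcal B)}\le e/\kappa\le\rho.$$
Since $z_t\le\rho$ outside $\mathcal B$ and $z_t\le1$ always, $\mathbb Ez_t\le2\rho$. ∎

### C.2 Regret Bound (Proof of Theorem 4.2)

*Case 1: $4\rho\le1$.* Choose
$$n=\lceil(4\rho)^qT\rceil\le T,\qquad\Delta=\min\Big\{1,\ \frac b{\rho\sqrt{(4\rho)^qT}}\Big\}.$$
Lemma C.2 applies to every $t\le n$. Hence some fixed instance has $\frac1n\sum_{t\le n}m_t\le2\rho\Delta$.

If $q=0$, then $n=T$, and every power mean with $p\le1$ is at most $2\rho\Delta\le\Delta/2$. If $q>0$, Jensen's inequality gives
$$\frac1T\sum_{t\le T}m_t^{-q}\ge\frac nT(2\rho\Delta)^{-q}\ge(2/\Delta)^q.$$
In both situations $\mathrm R_T^p\ge\Delta/2$. Since $\rho\le C\log(\kappa)/\kappa$, this is the stated bound.

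*Case 2: $4\rho>1$.* Now $\kappa$ is at most a universal constant. It suffices to show average regret at least $\Delta/4$ for $\Delta=\min\{1,b/(2\sqrt T)\}$.

Fix $\ell\in\mathcal L$. In (6), take the $u_j$ independently and uniformly from $\{\ell,1-\ell\}$, so that again $\mu^*=\Delta$. Define $P_0$ as in Lemma C.2. Under $P_0$, the mean of $u_j(x_t^j)$ is $1/2$. The Kullback–Leibler divergence between $P$ and $P_0$ is at most $T\delta^2/2\le1/8$. By Pinsker's inequality, the mean under $P$ is at most $3/4$. Summing over $j$ and averaging over $t$ completes the proof. ∎

## D Minimax Rates (Proof of Theorem 4.3)

**Proof of (1).** For the upper bound, fix a body $\mathcal X$. Apply Theorem 4.1 with a base algorithm whose worst-case expected cumulative regret is at most $R=T\,\mathfrak R_T^1(\mathcal X)+1$. The regret is also always at most $1$.

For the lower bound, monotonicity in $p$ gives $\mathfrak R^p_T(d,\kappa)\ge\mathfrak R^1_T(d,\kappa)$. Next let $m=\lfloor\kappa\rfloor-1$ and $b=\lfloor d/m\rfloor$, and let $K$ be an $m$-dimensional simplex. Consider
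$$\mathcal X=K^b\times[0,1]^{d-bm}.$$
Taking the product of the centers of the factors shows that $\kappa(\mathcal X)\le m+1\le\kappa$. Moreover, $\kappa(K)=m+1\ge\kappa/2$ and $b(m+1)\ge d/2$. Theorem 4.2 therefore gives the lower bound $\widetilde\Omega(\min\{1,d\kappa^{q/2}/\sqrt T\})$. ∎

To evaluate (1) for $p\le-1$, we use the following average-regret bound.

**Fact D.1** (Fokkema et al., 2024). *For every convex body in $\mathbb R^d$, some algorithm has expected cumulative regret $\widetilde O(d^{3/2}\sqrt T)$ on all instances satisfying Assumption 2.1.*

This is their high-probability bound $\widetilde O(Md^2\sqrt T)$ for the stochastic setting, applied to the convex loss $1-f$. Their geometric parameter $M$ is the larger of $d^{-1/2}$ and the spherical mean of the gauge. It is $\widetilde O(d^{-1/2})$ after an affine change of coordinates, for example by Fact B.1(a) and (c).

**Proof of (2).** Take $\kappa=d+1$ in (1). Since $\mathfrak R_T^1(d)\le1$, it remains to show that $\mathfrak R_T^1(d)=\widetilde O(d^{1+q/2}/\sqrt T)$.

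For $q\ge1$ this follows from Fact D.1.

For $0\le q<1$, run Explore$(\lambda)$ alone with $\lambda=\sqrt W\,T^{-1/4}$. If $\lambda<1$, Lemma B.4 bounds its average regret by $\lambda+W/(\lambda\sqrt T)=2\lambda$. If $\lambda\ge1$, every algorithm meets this bound. Hence
$$\mathfrak R^1_T(d)=\widetilde O\big(\sqrt d\,T^{-1/4}\big).$$
Finally, $\sqrt d\,T^{-1/4}\le d^{1+q/2}/\sqrt T$ exactly when $T\le d^{2+2q}$. ∎
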